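# A Sharp Threshold for Strong Structural Controllability of Colored Structured Systems with Matrix Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a colored structured system, entries of the same color are unknown but equal. We study strong structural controllability when each node has a $d$-dimensional state and each color stands for a nonsingular or an arbitrary $d\times d$ matrix. The scalar model is the case $d=1$. We introduce a color change rule that acts on linear combinations of vertices. It gives a necessary and sufficient condition whenever the indicator matrix of every color has rank at most $d$, in particular when no color occurs more than $d$ times. This threshold does not depend on the size of the network, and it is sharp: allowing, besides independent entries, colors of any one shape of rank greater than $d$ makes the problem coNP-hard. When the number of occurrences of each color is bounded by $\mu$, the problem is polynomial-time solvable for $\mu=1$, equivalent to polynomial identity testing for $2\le\mu\le d$, and coNP-hard for $\mu>d$. For scalar systems with independent arbitrary diagonal entries and a fixed number of repeated colors, we give an exact polynomial-time algorithm. Finally, we prove that it is undecidable whether targeted controllability holds for all $d$.

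**Index Terms.** Strong structural controllability, matrix-weighted networks, zero forcing, computational complexity.

## I. Introduction

A family of linear systems
$$\dot x=Ax+Bu$$
is strongly structurally controllable if all its members are controllable. The notion is due to Mayeda and Yamada [2]. It is well understood when the unknown entries of $A$ and $B$ vary independently. In that case a color change rule on a graph decides the property exactly and efficiently [3]–[5].

Networks built from identical components do not have independent entries. Jia, Trentelman, Baar and Camlibel [6] modeled equal weights by colors, and Jia, Trentelman, Charalampidis and Camlibel [1] extended this model to colored structured systems. The conditions in [1], [6] are sufficient, and [1] gives two counterexamples to necessity. That paper asks for necessary and sufficient conditions, for algorithms, and for a treatment of targeted controllability.

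This paper determines which equality constraints are compatible with an exact and efficient test. The answer depends on the dimension $d$ of the node states, which equals one in [1]. For vector-valued nodes, a color represents a coupling matrix shared by several links. We show that the decisive question is whether the ranks of the colors exceed $d$. The classical theory sits exactly on the boundary, with scalar nodes and each parameter used once.

The main contributions are the following.

1. We give a linear color change rule that is sufficient for controllability in every dimension, and necessary when all colors have rank at most $d$ (Theorem 8).
2. We show that necessity fails, and the problem becomes coNP-hard, once any one shape of color of larger rank is allowed alongside independent entries (Theorem 10). This gives a dichotomy for every $d$, including the scalar model. We also classify the problem by the permitted number of repetitions (Corollary 14).
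3. For scalar systems with independent arbitrary diagonal entries, which include the networks of [6], we give an exact algorithm that runs in polynomial time when the number of colors of rank greater than one is fixed (Theorem 15).
4. We show that targeted controllability in all dimensions is undecidable, even if each color occurs at most three times and all nodes but one are targets (Theorem 16).

Nodes with vector states have been studied in [7], [8] for patterns with independent entries, and [9] bounds the controllable subspace of matrix-weighted networks. For *weak* structural controllability, rank-one parameterizations are treated in [10], and [11] relates higher rank to derandomization.

The closest algebraic results concern matrix variables of unrestricted size. Our Lemma 6 adapts the quotient construction behind Bergman's Nullstellensatz; see [12, Theorem 6.3] and [13]. Klep and Volčič [14] proved that a square monic pencil is invertible at all matrix tuples exactly when its coefficients are jointly nilpotent. Full rank on self-adjoint tuples and on free spectrahedra is characterized in [15], [16]. The special role of rank one in the opposite problem, maximizing rank, goes back to Lovász [17]. The new point here is an optimal matrix size that depends only on the individual colors, and not on their number or on the size of the system.

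Sections II and III contain preliminaries and the problem. Sections IV and V develop the rule and the controllability test, and Section VI proves sharpness. Section VII treats algorithms, Section VIII treats targeted controllability, and Section IX concludes.

## II. Preliminaries

We write $e_i$ for the standard unit column vectors, $\otimes$ for the Kronecker product and $\delta_{jl}$ for the Kronecker delta. By the Hautus test, $(A,B)$ is controllable if and only if $[A-\lambda I\;\;B]$ has full row rank for all $\lambda\in\mathbb C$.

### A. Colored pattern matrices

Following [1], a *colored pattern matrix* $(\mathcal M,\pi)$ consists of $\mathcal M\in\{0,*,?\}^{p\times q}$ together with partitions of its $*$-entries and of its $?$-entries. The classes are called *colors*, and $K$ denotes the set of colors. Colors of $*$-entries are *solid*, and colors of $?$-entries are *dashed*.

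Let $M_k\in\{0,1\}^{p\times q}$ be the indicator matrix of color $k$. The associated graph has an edge $(j,i)$ of color $k$ whenever $(M_k)_{ij}=1$.

The *multiplicity* of $k$ is the number of ones in $M_k$, and its *rank* is $\operatorname{rank}M_k$. The rank never exceeds the multiplicity. The *shape* of $k$ consists of its type (solid or dashed) and the matrix obtained from $M_k$ by deleting zero rows and columns, taken up to row and column permutations. Independent entries are colors with one of the two $1\times1$ shapes, which we call *singletons*.

### B. Elements of complexity theory

Polynomial identity testing (PIT) asks whether an arithmetic circuit over $\mathbb Z$ computes the zero polynomial. By [18], it is polynomial-time equivalent to deciding whether $a_L=0$ in a given straight-line program
$$a_0=-1,\qquad a_l=a_i+a_j\ \text{ or }\ a_l=a_ia_j\quad(i,j<l\le L).\tag{1}$$
The latter problem is in coRP [19]. Hence every problem solvable in polynomial time with a PIT oracle is solvable in randomized polynomial time.

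We also use the following result of Renegar [20]. Consider $N$ conditions $f=0$ or $f\ne0$, where the $f$ are integer polynomials in $h$ variables of degree at most $\Delta$, with coefficients of at most $b$ bits. Their simultaneous solvability over $\mathbb R$ can be decided in $b^{O(1)}(N\Delta)^{O(h)}$ bit operations.

## III. Problem formulation

A tuple $X=(X_k)_{k\in K}$ of $d\times d$ matrices, called *weights*, is *admissible* if $X_k$ is nonsingular for every solid $k$. Weights are real unless stated otherwise. Put
$$M(X)=\sum_{k\in K}M_k\otimes X_k .$$
Thus every entry of color $k$ is replaced by the same block $X_k$.

A *colored structured system* $(\mathcal A,\mathcal B,\pi)$ is given by a colored $n\times(n+m)$ pattern matrix $[\mathcal A\;\;\mathcal B]$. In this case we write $M(X)=[A(X)\;\;B(X)]$.

**Definition 1.** A colored pattern matrix has *full row rank in dimension $d$* if $M(X)$ has full row rank for all admissible $X$ of size $d$. A colored structured system is *$d$-controllable* if $(A(X),B(X))$ is controllable for all such $X$.

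For $d=1$ these are the notions of [1].

**Problem 2.** Determine for which shapes of colors $d$-controllability admits an exact and efficient test, and find such a test.

**Remark 3.** We call any family $M=(M_k)_{k\in K}$ of real $p\times q$ matrices, each labeled solid or dashed, a *pencil*. Sections IV and V do not use that the $M_k$ are indicator matrices, so their results hold for all pencils. For example, they apply to Laplacian dynamics with independent nonzero edge weights of unrestricted sign, where every coefficient matrix has rank one.

For a block row vector $z=(z_1,\dots,z_p)$ with $z_i\in\mathbb C^{1\times d}$, and for $s\in\mathbb R^p$, write $z[s]=\sum_is_iz_i$. Then $zM(X)=0$ if and only if
$$\sum_{k\in K}z[M_kv]\,X_k=0\qquad\text{for all }v\in\mathbb R^q.\tag{2}$$
The case $v=e_j$ is the *balance equation* of column $j$.

## IV. A linear color change rule and conditions for full row rank

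Regard $v\in\mathbb R^q$ as a linear combination of vertices. Then $M_kv$ is its out-neighborhood along the edges of color $k$, counted with coefficients. Instead of a set of black vertices, we maintain a subspace $S\subseteq\mathbb R^p$ of *black* combinations. The *linear color change rule* is as follows.

1. Start with $S=\{0\}$.
2. Suppose that, for some $v$ and some solid color $r$, the vector $M_kv$ is black for every $k\ne r$, while $M_rv$ is not. Replace $S$ by $S+\mathbb R\,M_rv$.
3. Repeat step 2 for as long as possible.

Combining balance equations is also the idea behind the elementary edge operations of [6]. Here all constant linear combinations are allowed.

For solid $r$, define the subspace
$$F_r(S)=\{M_rv\mid M_kv\in S\text{ for all }k\ne r\}.$$
Call $S$ *closed* if $F_r(S)\subseteq S$ for all solid $r$. The rule stops after at most $p$ steps, at a closed subspace. Each $F_r$ is monotone, so by induction the black subspace stays inside every closed subspace. The outcome is therefore the smallest closed subspace, whatever choices are made. We denote it by $D$, and call $M$ *linearly colorable* if $D=\mathbb R^p$.

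**Example 4.** The matrix
$$\begin{bmatrix}c_1&c_2&c_3&0\\0&c_2&0&c_2\\c_1&0&c_2&c_3\end{bmatrix}$$
with three solid colors is the counterexample to the color change rule of [1] given in [1, Example 17]. Taking $v=e_1$ and $v=e_2$ makes $e_1+e_3$ and $e_1+e_2$ black. The $c_3$-neighborhood of $v=e_3+e_4$ is $e_1+e_3$, so its $c_2$-neighborhood $e_2+e_3$ becomes black. These three vectors span $\mathbb R^3$, so the matrix is linearly colorable.

**Theorem 5.** Let $M$ be a pencil and $d\ge1$.

1. If $M$ is linearly colorable, then $M(X)$ has full row rank for all admissible real or complex weights of size $d$.
2. Suppose that every color has rank at most $d$, with the possible exception of one solid color. If $M$ is not linearly colorable, then $M(X)$ fails to have full row rank for some admissible real weights of size $d$. The weight of the exceptional color can be taken to be $I$.

The proof rests on the following description of closed subspaces.

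**Lemma 6.** If $S$ is closed, then there are a finite-dimensional real vector space $Y$ and linear maps $\iota_k:\mathbb R^p\to Y$, $k\in K$, such that

1. $\sum_k\iota_kM_k=0$;
2. $S\subseteq\ker\iota_k$ for every $k$, with equality if $k$ is solid.

*Proof.* Let $W=\mathbb R^p/S$, and write $\hat s$ for the class of $s$. Put
$$Y=W^K\big/\big\{(\widehat{M_kv})_{k\in K}\mid v\in\mathbb R^q\big\}.$$
Let $\iota_ks$ be the class of the tuple with $\hat s$ in position $k$ and zeros elsewhere. The first assertion and the inclusion $S\subseteq\ker\iota_k$ hold by construction.

Suppose that $r$ is solid and $\iota_rs=0$. Then some $v$ satisfies $M_rv-s\in S$ and $M_kv\in S$ for all $k\ne r$. Since $S$ is closed, $M_rv\in S$. Hence $s\in S$. ∎

*Proof of Theorem 5.* For the first part, let $zM(X)=0$ and put $S_z=\{s\in\mathbb R^p\mid z[s]=0\}$. Suppose that $r$ is solid and $M_kv\in S_z$ for all $k\ne r$. Then (2) gives $z[M_rv]X_r=0$, so $M_rv\in S_z$. Thus $S_z$ is closed and contains $D=\mathbb R^p$. It follows that $z=0$.

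For the second part, label the exceptional color $0$. If there is none, adjoin a solid color $0$ with $M_0=0$; this changes neither $M(X)$ nor the closed subspaces. Apply Lemma 6 to $S=D\ne\mathbb R^p$, and put $U_k=\operatorname{im}M_k$.

For $k\ne0$, the subspaces $\iota_0U_k$ and $\iota_kU_k$ have dimension at most $d$. Also fix a line in $\iota_0\mathbb R^p$, which is nonzero because $\ker\iota_0=D$. For each of these finitely many subspaces, the linear maps $Y\to\mathbb R^{1\times d}$ that are not injective on it form a proper algebraic subset of the space of all such maps. Hence there is a single linear map
$$P:Y\to\mathbb R^{1\times d}$$
that is injective on each of them. Define $z_i=P\iota_0e_i$. Then $z\ne0$ and $z[s]=P\iota_0s$.

Fix $k\ne0$. For $u\in U_k$ we have
$$z[u]=0\iff u\in D\implies P\iota_ku=0,$$
and the last implication is an equivalence if $k$ is solid. Therefore
$$z[u]\mapsto P\iota_ku,\qquad u\in U_k,$$
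is a well-defined linear map from a subspace of $\mathbb R^{1\times d}$ into $\mathbb R^{1\times d}$, and it is injective if $k$ is solid. Extend it to right multiplication by a matrix $X_k$, chosen nonsingular in the solid case. With $X_0=I$ we obtain, for every $v$,
$$\sum_kz[M_kv]X_k=P\sum_k\iota_kM_kv=0.$$
By (2), $zM(X)=0$. ∎

**Remark 7.** Suppose that the rule makes $s_t=M_{r_t}v_t$ black at step $t=1,\dots,p$. Then
$$[s_1\ \cdots\ s_p]^{-1}\Big(\sum_kx_kM_k\Big)[v_1\ \cdots\ v_p]$$
is upper triangular with diagonal $x_{r_1},\dots,x_{r_p}$. Thus, when all ranks are at most $d$, full row rank in dimension $d$ can always be certified by a constant transformation to triangular form.

## V. Necessary and sufficient conditions for controllability

Let $M$ be the pencil of $(\mathcal A,\mathcal B,\pi)$. Let $\bar M$ be obtained by adjoining one new solid color $0$ with $M_0=[I_n\;\;0]$. In the graph, every state vertex receives an additional loop of this color. In contrast to [1, Definition 4], all equality constraints on the diagonal are retained.

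**Theorem 8.** Consider a colored structured system whose colors have rank at most $d$. The following statements are equivalent.

1. The system is $d$-controllable.
2. Both $M$ and $\bar M$ are linearly colorable.
3. The system is $d'$-controllable for every $d'\ge1$.

The implication from 2 to 3 holds without any assumption on the ranks.

*Proof.* Assume statement 2, and let $X$ be admissible of any size. The Hautus matrix at $\lambda=0$ is $M(X)$. At $\lambda\ne0$ it is the value of $\bar M$ at the admissible complex weights given by $X$ and $X_0=-\lambda I$. Both have full row rank by the first part of Theorem 5. This proves statement 3, which contains statement 1.

Now assume that statement 2 fails, and apply the second part of Theorem 5. If $M$ is not linearly colorable, we obtain real weights of size $d$ for which $[A(X)\;\;B(X)]$ loses row rank. If $\bar M$ is not linearly colorable, we take $0$ as the exceptional color and obtain real weights for which $[A(X)+I\;\;B(X)]$ loses row rank. In both cases statement 1 fails. ∎

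For instance, the test is exact for every network of three-dimensional agents in which each coupling matrix is used at most three times, regardless of the number of agents.

**Example 9.** The system
$$[\mathcal A\;\;\mathcal B]=\begin{bmatrix}c_1&c_1&c_2\\c_1&0&c_2\end{bmatrix}$$
with two solid colors is the counterexample to the algebraic test of [1] given in [1, Example 8]. In both $M$ and $\bar M$, the choice $v=e_3$ makes $e_1+e_2$ black. Then $v=e_1+e_2$ makes $2e_1+e_2$ black. Hence the system is controllable in every dimension.

## VI. Sharpness of the threshold

We next show that the rank bound cannot be relaxed for any shape.

**Theorem 10.** Fix $d\ge1$ and a shape $H$, solid or dashed, of rank greater than $d$. Consider the systems in which every color is a singleton or has shape $H$.

1. Deciding $d$-controllability of these systems is coNP-hard.
2. One of these systems is $d$-controllable but not $(d+1)$-controllable. In particular, it violates statement 2 of Theorem 8.

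From now on we specify pattern matrices by listing their balance equations, one for each column. A row and its block of $z$ are denoted by the same letter. Each occurrence of an unindexed letter $c$ or $g$ stands for the weight of a new solid or dashed color, respectively. Capital letters denote weights shared by several equations. For example, $(y+y')c=0$ describes a column with two entries of one new solid color. A *solution* consists of values of the rows and admissible weights that satisfy the equations.

Each construction has a distinguished row $w$ and includes the equations
$$y\,c+w\,g=0\qquad\text{for every row }y\text{ other than }w.\tag{3}$$
If $w=0$, they force $z=0$. If $w\ne0$, they can be satisfied for any values of the other rows.

The following lemma uses the linear dependence of $d+1$ vectors in $\mathbb R^{1\times d}$ to express a disjunction.

**Lemma 11.** Let $H$ have rank greater than $d$, and let $w,x,\bar x$ be three rows. One can add rows and equations, using only new colors that are singletons or have shape $H$, such that:

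1. every real solution in dimension $d$ has $x=0$ or $\bar x=0$;
2. any real values in dimension $d$ with $w\neq 0$, and with $x=0$ or $\bar x=0$, extend to a solution;
3. any real values in dimension $d+1$ with $w\ne0$ extend to a solution.

*Proof.* Order the columns of $H$ so that the first $d+1$ are linearly independent. Put $y_1=x$ and $y_2=\dots=y_{d+1}=\bar x$.

Suppose first that $H$ is solid. For each row $i$ of $H$ introduce rows $u_i$ and $u_i'$, and abbreviate
$$\tilde u_j=\sum_iH_{ij}u_i,\qquad\tilde u_j'=\sum_iH_{ij}u_i'.$$
For $l=0,1,\dots,d+1$ and each column $j$ of $H$, impose
$$\begin{aligned}\tilde u_jX_l+\tilde u_j'X_l'+\delta_{jl}\,y_l\,c&=0&&(1\le j\le d+1),\\ \tilde u_jX_l+\tilde u_j'X_l'+w\,g&=0&&(j>d+1).\end{aligned}\tag{4}$$
The term $y_lc$ is present only when $j=l$, so it is absent for $l=0$. Each $X_l$ and each $X_l'$ is the weight of a new color of shape $H$. If $H$ is dashed, we use the same equations, but omit all primed terms and the group $l=0$.

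For assertion 1, choose a nonzero real vector $\alpha$ with $\sum_{j\le d+1}\alpha_j\tilde u_j=0$. In the solid case, the group $l=0$ and the nonsingularity of $X_0'$ give $\sum_{j\le d+1}\alpha_j\tilde u_j'=0$ as well. In both cases, combining the first $d+1$ equations of group $l\ge1$ with the coefficients $\alpha_j$ gives $\alpha_ly_l=0$. Since $\alpha\ne0$, some $y_l$ vanishes.

For assertion 2, choose $t$ with $y_t=0$. The vectors $\tilde u_1,\dots,\tilde u_{d+1}$ can be given arbitrary values, because the corresponding columns of $H$ are independent. Let $\tilde u_t=0$, and let the other $d$ of them form a basis. For each $l\ge1$ there is then a matrix $T_l$ with
$$\tilde u_jT_l=-\delta_{jl}y_l\qquad(1\le j\le d+1),$$
since both sides vanish for $j=t$. Put $T_0=0$, and give the solid singletons the weight $I$. In the dashed case take $X_l=T_l$. In the solid case take $u_i'=u_i$, $X_l=T_l+\kappa I$ and $X_l'=-\kappa I$, with $\kappa$ large enough that these matrices are nonsingular. The equations with $j>d+1$ are satisfied by the choice of their own weights $g$, since $w\ne0$.

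For assertion 3, let $\tilde u_1,\dots,\tilde u_{d+1}$ be a basis of $\mathbb R^{1\times(d+1)}$ and choose the weights in the same way. ∎

*Proof of Theorem 10.* Let $\varphi$ be a formula in conjunctive normal form, with no literal repeated within a clause. Take a row $w$ and a row for each literal. Apply Lemma 11 to each complementary pair $x,\bar x$. For each clause $\ell_1\vee\dots\vee\ell_b$ impose
$$w\,c+\ell_1g+\dots+\ell_bg=0.$$
Finally, add (3). The resulting colored pattern matrix $\mathcal M$ has size polynomial in that of $\varphi$.

A nonzero solution in dimension $d$ has $w\ne0$. Every clause then contains a literal whose row is nonzero, and no two complementary literals both have nonzero rows. Hence $\varphi$ is satisfiable. Conversely, given a satisfying assignment, choose $w\ne0$, give the true literals the value $w$, and give the false ones the value $0$. The clause equations can be satisfied, and Lemma 11 completes a solution. Thus $\mathcal M$ has full row rank in dimension $d$ exactly when $\varphi$ is unsatisfiable.

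Let $\mathcal B=\mathcal M$, and let $\mathcal A$ be diagonal with new dashed singletons. Full row rank of $B$ implies controllability, and for the admissible choice $A=0$ it is also necessary. So, in every dimension, this system is controllable exactly when $\mathcal M$ has full row rank. This proves the first statement.

For the second, take $\varphi=x\wedge\bar x$. The system is $d$-controllable. In dimension $d+1$, the values $x=\bar x=w\ne0$ extend to a solution by assertion 3 of Lemma 11. ∎

## VII. Algorithms and complexity

The linear color change rule needs polynomially many arithmetic operations. The numbers it produces can nevertheless have exponentially many digits. The next theorem accounts for this.

**Theorem 12.** The following statements hold.

1. For systems whose colors have rank at most $d$, $d$-controllability is decidable in polynomial time with a PIT oracle. The running time does not depend on $d$.
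2. If all colors have rank one, no oracle is needed.
3. For every $d\ge1$, PIT reduces in polynomial time to deciding $d$-controllability of systems whose colors have multiplicity at most two.

For the second statement we use a version of the rule that stores only a set of colors. Suppose that color $0$ is solid, with $M_0$ arbitrary, and that $M_k=\xi_k\eta_k^T\ne0$ for $k\in K'=K\setminus\{0\}$. For $J\subseteq K'$ put
$$N_J=\{v\mid\eta_k^Tv=0\text{ for all }k\in K'\setminus J\},\qquad S_J=\operatorname{span}\{\xi_k\mid k\in J\}+M_0N_J.$$

**Lemma 13.** Start with $J=\varnothing$, and repeatedly add a color $k\in K'\setminus J$ such that either

(i) $\xi_k\in S_J$, or

(ii) $k$ is solid, and some $v\in N_{J\cup\{k\}}$ satisfies $M_0v\in S_J$ and $\eta_k^Tv=1$.

When no color can be added, $S_J=D$.

*Proof.* Suppose that $\xi_k\in D$ for all $k\in J$. For $v\in N_J$ we then have $M_kv\in D$ for all $k\in K'$, so $M_0v\in D$. Hence $S_J\subseteq D$. A color added by (i) therefore has $\xi_k\in D$. For a color added by (ii), we have $M_jv\in D$ for all $j\ne k$, so $\xi_k=M_kv\in D$. By induction, $S_J\subseteq D$ throughout.

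It remains to show that the final $S_J$ is closed. Since (i) fails, for $k\in K'\setminus J$ we have $M_kv\in S_J$ if and only if $\eta_k^Tv=0$. Hence $F_0(S_J)=M_0N_J\subseteq S_J$. For solid $k\in J$ we have $F_k(S_J)\subseteq\mathbb R\xi_k\subseteq S_J$. For solid $k\in K'\setminus J$, the failure of (ii) gives $F_k(S_J)=\{0\}$. ∎

Each of the tests (i), (ii) and $e_i\in S_J$ asks whether a linear system of polynomial size is solvable. Up to sign, its coefficients are $0$, $1$, or entries of $M_0$, $\xi_k$ and $\eta_k$.

*Proof of Theorem 12.* For the first statement, apply Theorem 8. Each $F_r(S)$ is computed by Gaussian elimination, and $S$ grows at most $n$ times. This takes polynomially many rational operations and zero tests. Represent every number as a quotient of two terms of one growing program (1). Each operation appends a bounded number of terms, and each zero test is an oracle query.

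The second statement follows by applying Lemma 13 with $M_0=0$ and with $M_0=[I_n\;\;0]$.

For the third, let a program (1) be given. Take states $w,y_0,\dots,y_L$, and three further states $\alpha,\beta,\gamma$ for each addition step. We describe the system through the equations $\lambda z=zA$ and $zB=0$. The columns of $\mathcal A$ are
$$\lambda w=w\,c,\qquad\lambda y_l=w\,g\quad(0\le l\le L),$$
together with, for each addition step and with two new dashed colors,
$$\lambda\alpha=wG,\qquad\lambda\beta=y_0G',\qquad\lambda\gamma=wG+y_0G'.$$
The columns of $\mathcal B$ are (3), the equations $(w+y_0)c=0$ and $y_Lc=0$, and the following.

- For a step $a_l=a_i+a_j$: $\ (\alpha+y_i)c=0$, $\ (\beta+y_j)c=0$ and $(\gamma+y_l)c=0$.
- For a step $a_l=a_ia_j$: $\ wG+y_jC=0$ and $y_iG+y_lC=0$, with a new dashed color $G$ and a new solid color $C$.

Every color has multiplicity at most two.

Suppose that these equations have a complex solution $(\lambda,z)$ with $z\ne0$. Then $w\ne0$ by (3), and $\lambda w=wc$ gives $\lambda\ne0$. We claim that $y_l=a_lw$ for all $l$. This holds for $l=0$. In an addition step, $\gamma=\alpha+\beta$, so $y_l=y_i+y_j$. In a multiplication step, $y_i=a_iw$ gives
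$$y_lC=-a_iwG=a_iy_jC,$$
so $y_l=a_iy_j$. The claim follows by induction, and $y_L=0$ yields $a_L=0$.

Conversely, let $a_L=0$. Take $\lambda=1$, any real $w\ne0$, and $y_l=a_lw$. Give all solid colors the weight $I$. In an addition step take $(\alpha,\beta,\gamma)=-(y_i,y_j,y_l)$, $G=-a_iI$ and $G'=a_jI$. In a multiplication step take $G=-a_jI$. Each remaining weight multiplies $w$ in a single equation and can be chosen to satisfy it.

Thus the system fails to be $d$-controllable exactly when $a_L=0$. ∎

We can now answer Problem 2.

**Corollary 14.** Fix $d\ge1$.

1. Let $\mathcal F$ be a set of shapes containing both singletons, and consider the systems with all shapes in $\mathcal F$. If every shape in $\mathcal F$ has rank at most $d$, then $d$-controllability is decidable in randomized polynomial time, and in deterministic polynomial time if $d=1$. Otherwise it is coNP-hard.
2. For the systems with all multiplicities at most $\mu$, deciding $d$-controllability is in P if $\mu=1$, polynomial-time Turing equivalent to PIT if $2\le\mu\le d$, and coNP-hard if $\mu>d$.

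*Proof.* Combine Theorems 10 and 12. For the last assertion take $H=I_{d+1}$. ∎

Consequently, in the scalar model of [1], and unless $\mathrm P=\mathrm{NP}$, such a set $\mathcal F$ admits a polynomial-time test exactly when all its shapes are all-ones rectangles.

The reduction in Theorem 10 uses an unbounded number of colors of high rank. The next result shows that, for scalar networks, any fixed number of them can be handled exactly.

**Theorem 15.** Let $d=1$, and let $h$ be the number of colors of rank greater than one. Full row rank of a $p\times q$ colored pattern matrix is decidable in $(p+q)^{O(h+1)}$ bit operations. The same bound holds for controllability, provided that every diagonal entry of $\mathcal A$ is a dashed singleton.

*Proof.* For admissible values $\theta\in\mathbb R^h$ of the $h$ colors, put $M_0(\theta)=\sum\theta_kM_k$. Replace these colors by one solid color with coefficient $M_0(\theta)$. Nonzero multiples of an admissible $\theta$ are admissible. Hence the original matrix has full row rank exactly when all the resulting pencils do. By Theorem 5, this means that the procedure of Lemma 13 ends with $S_J=\mathbb R^p$ for every admissible $\theta$.

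Run that procedure with a fixed order of tests. Each test reduces to questions of the form $\operatorname{rank}R(\theta)<j$, where $R$ has polynomial size and entries affine in $\theta$. Over $\mathbb R$, such a question asks whether the sum of the squared $j\times j$ minors vanishes. Up to sign, this sum is a coefficient of the characteristic polynomial of $RR^T$. It can therefore be computed, as an integer polynomial in $\theta$, by interpolation within the stated time.

The procedure is thus a binary tree of zero tests. Its depth $N$ and the degree bound $\Delta$ of its polynomials are polynomial in $p+q$. We count the reachable leaves by the linear independence argument of [21].

For each leaf $\ell$ reached by an admissible point, choose such a point $\theta_\ell$. Let $f_\ell$ be the product of the polynomials found to be nonzero on the path to $\ell$, so that $f_\ell(\theta_\ell)\ne0$. Order the leaves by putting zero branches first. If $\ell$ precedes $\ell'$, the polynomial at which their paths separate vanishes at $\theta_\ell$ and divides $f_{\ell'}$. Hence the matrix $(f_{\ell'}(\theta_\ell))$ is triangular and nonsingular. The $f_\ell$ are therefore linearly independent, and there are at most $\binom{N\Delta+h}{h}$ reachable leaves.

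Explore the tree depth first, using Renegar's algorithm to discard every node that no admissible $\theta$ reaches. This finds all reachable leaves, and hence the answer, in $(p+q)^{O(h+1)}$ bit operations.

Finally, under the assumption on the diagonal, controllability is equivalent to full row rank of $[\mathcal A\;\;\mathcal B]$; compare [1], [5]. Necessity is the Hautus test at zero. For sufficiency, suppose that $zA=\lambda z$ and $zB=0$ with $z\ne0$ complex. Some real combination $y$ of $\operatorname{Re}z$ and $\operatorname{Im}z$ has the same support as $z$. Then $yB=0$, and $yA$ vanishes outside this support. Hence $yA=y\Lambda$ for a real diagonal matrix $\Lambda$. The matrix $[A-\Lambda\;\;B]$ belongs to the pattern class and is annihilated by $y$. ∎

In particular, the controllability problem of [6] is solvable in polynomial time for every fixed number of edge colors.

## VIII. Targeted controllability

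Let $T\subseteq\{1,\dots,n\}$ be a set of target nodes. As in [22], targeted controllability means that the states of these nodes can be steered arbitrarily. Equivalently, the only block row vector $z$ with
$$z_i=0\quad(i\notin T),\qquad zA^tB=0\quad(t\ge0)\tag{5}$$
is $z=0$. We call a colored structured system *targeted $d$-controllable* if this holds for all admissible weights of size $d$.

If all nodes are targets, Theorems 8 and 12 decide in randomized polynomial time whether the property holds for all $d$. Omitting a single node makes this question undecidable.

**Theorem 16.** No algorithm decides whether a given colored structured system is targeted $d$-controllable for all $d\ge1$. This remains true if $|T|=n-1$ and all colors have multiplicity at most three and rank at most two.

The proof is given in the Appendix. For each fixed $d$, the property is a first-order statement over the reals and hence decidable. So the least dimension in which it fails, when there is one, has no computable bound in terms of the size of the system. In particular, Theorem 8 has no targeted counterpart with a computable threshold.

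## IX. Conclusion

We have located the boundary of tractability for strong structural controllability under equality constraints, in terms of the shapes of the colors. When their ranks do not exceed the node dimension, two runs of a linear color change rule give an exact test. Every shape of larger rank, together with independent entries, leads to a coNP-hard problem.

For scalar systems with colors of rank at least two, the rule is only sufficient, and we do not claim that it subsumes the matching-based rule of [1]. Theorem 15 gives an exact alternative when there are few such colors and the diagonal is free. Necessary conditions for weights that must be symmetric or positive definite are not covered here, because the weights constructed in Theorem 5 need not have these properties.

## Appendix: Proof of Theorem 16

We use machines with two integer counters $a_1,a_2$, both initially zero, and finitely many labels. Three distinct labels are named start, accept and reject, and the last two are halting. Each nonhalting label $i$ specifies a counter $\nu(i)$, successors $i^0,i^1$, and increments $\epsilon_{i1},\epsilon_{i2}\in\{-1,0,1\}$. The machine moves to $i^0$ if $a_{\nu(i)}=0$ and to $i^1$ otherwise, and then adds the increments to the counters.

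These machines simulate Turing machines [23]. The accepting and the rejecting machines are therefore recursively inseparable [24]: no decidable set contains all rejecting machines and no accepting one. It suffices to construct, from a machine, a system that is targeted $d$-controllable for all $d$ if the machine rejects, and fails to be so for some $d$ if it accepts.

*Construction.* The states are

- $w$, $o$ and $r$;
- $x_\nu,y_\nu,x_\nu',y_\nu',f_\nu$ for $\nu=1,2$;
- $s_i,s_i'$ for every label $i$.

All states except $o$ are targets. A counter value will be encoded by $y_\nu=a_\nu x_\nu$, and the current label $i$ by $s_i=0$.

Put $z(t)=zA^t$, and let a superscript $+$ denote the value at time $t+1$. The columns of $\mathcal A$ are
$$w^+=w\,c+r\,g,\qquad x_\nu^+=x_\nu'G_\nu,\qquad y_\nu^+=y_\nu'G_\nu,\qquad s_i^+=s_i'\,g,\tag{6}$$
with $G_\nu$ dashed, and $\sigma^+=w\,g$ for every remaining state $\sigma$.

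The columns of $\mathcal B$ are (3) and the following, where $i$ ranges over the nonhalting labels and $\nu=1,2$:
$$\sigma\,c+o\,g=0\qquad(\sigma\in\{s_{\rm start},y_1,y_2\}),\tag{7}$$
$$w\,c+s_{\rm reject}\,g=0,\qquad r\,c+s_i\,g=0,\tag{8}$$
$$x_\nu G_\nu'+f_\nu c=0,\qquad y_\nu G_\nu'=0,\tag{9}$$
$$s_{i^0}'c+s_ig+y_{\nu(i)}g=0,\qquad s_{i^1}'c+s_ig+f_{\nu(i)}g=0,\tag{10}$$
$$\begin{aligned}x_\nu G_{i\nu}+x_\nu'C_{i\nu}&=0,\\(y_\nu+\alpha_{i\nu}x_\nu)G_{i\nu}+(y_\nu'+\beta_{i\nu}x_\nu')C_{i\nu}+s_ig&=0.\end{aligned}\tag{11}$$
Here $\alpha_{i\nu}=\max(\epsilon_{i\nu},0)$ and $\beta_{i\nu}=\max(-\epsilon_{i\nu},0)$ lie in $\{0,1\}$. The colors $G_\nu'$ and $G_{i\nu}$ are dashed, and the $C_{i\nu}$ are solid. Every color occupies at most three entries and at most two columns.

*Rejecting machines.* Let $z$ satisfy (5) for admissible weights of any size, so that all the equations hold at every time. We claim that if the configuration at time $t$ is $(i,a_1,a_2)$, then
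$$s_i(t)=0,\qquad y_\nu(t)=a_\nu x_\nu(t)\quad(\nu=1,2).\tag{12}$$
For $t=0$ this follows from $o(0)=0$ and (7).

Assume (12) at a nonhalting label $i$. By (9), $a_\nu f_\nu=0$. If $a_{\nu(i)}=0$, then $y_{\nu(i)}=0$, and (10) gives $s_{i^0}'=0$. Otherwise $f_{\nu(i)}=0$, and (10) gives $s_{i^1}'=0$. Moreover, (11) gives
$$(y_\nu'+\beta_{i\nu}x_\nu')C_{i\nu}=(a_\nu+\alpha_{i\nu})x_\nu'C_{i\nu},$$
so $y_\nu'=(a_\nu+\epsilon_{i\nu})x_\nu'$. Now (6) yields (12) at time $t+1$.

Before the machine halts, (8) gives $r(t)=0$. Hence $w(t+1)$ is $w(t)$ times a nonsingular matrix. If the machine rejects at time $N$, then (8) gives $w(N)=0$. It follows that $w(0)=0$, and $z=0$ by (3).

*Accepting machines.* Suppose that the machine accepts at time $N$. For $0\le t\le N$, assign scalar values to the states as follows.

- Put $w=x_\nu=x_\nu'=1$ and $y_\nu=a_\nu(t)$.
- Put $f_\nu=1$ if $a_\nu(t)=0$, and $f_\nu=0$ otherwise.
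- Put $s_i=0$ for the current label, and $s_i=1$ for the other labels.
- Put $o=0$ for $t=0$, and $o=1$ afterwards.
- For $t<N$, put $r=0$, $y_\nu'=a_\nu(t+1)$ and $s_i'=s_i(t+1)$. For $t=N$, put $r=y_\nu'=s_i'=1$.

At time $N+1$, give every state the value zero.

For each $t\le N$ we choose scalar weights $\theta_k(t)$. All solid weights are $1$, and we take $G_\nu'=-f_\nu$ and $G_{i\nu}=-1$. In (6), the weights $G_\nu$ and those multiplying $s_i'$ are $1$ for $t<N$ and $0$ for $t=N$. This satisfies the last three equations in (6), the equations (9), and the first equation in (11).

All other dashed colors are singletons. An equation in which one of them multiplies a nonzero state can be satisfied by choosing that weight. The equations for which this is not the case are:

- (7) at $t=0$;
- the equation for $w^+$ at $t<N$;
- for the current nonhalting label, the second equation in (8), the equation in (10) for the branch taken, and the second equation in (11).

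Each of these holds by the definition of the assigned values.

We finally turn these time-varying scalars into constant matrices. Let $d=N+1$, and index the unit vectors $e_t\in\mathbb R^d$ by $t$ modulo $d$. Define
$$X_k=\sum_{t=0}^N\theta_k(t)\,e_te_{t+1}^T .$$
For solid $k$ this is a permutation matrix, so $X$ is admissible. Let $z$ have the blocks $z_\sigma=\sigma(0)e_0^T$. Since $e_t^TX_k=\theta_k(t)e_{t+1}^T$, induction gives
$$(zA^t)_\sigma=\sigma(t)e_t^T,\qquad zA^tB=0\qquad(0\le t\le N),$$
and $zA^{N+1}=0$. As $z_o=0$ and $z_w\ne0$, this is a nonzero solution of (5). Hence the system is not targeted $(N+1)$-controllable. ∎
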